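\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[textwidth=16cm,textheight=23.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mra}{\mathrm{a}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textnormal{A short proof of the policy gradient representation
for randomised control problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
We give a short proof of the policy gradient representation of Denkert, Pham and
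Warin for Markovian randomised control problems with a general compensator. One
integration by parts yields an exact formula for the difference between the
rewards of two intensity policies, and the gradient follows by dominated
convergence. The Girsanov density is not differentiated, and the atoms of the
compensator need no separate treatment. The original statement leaves implicit a
condition for differentiating under the integral sign, and we show by an example
that one is needed. We prove the representation under an explicit domination
condition and, from the same integration by parts, under the conditions that the
original proof takes for granted.
\end{abstract}

\section{Introduction}

Policy gradient formulas originate in discrete time with \cite{Wil92} and
\cite{SMSM00}. In continuous time, they were obtained in \cite{JZ22} for controlled
diffusions by means of the Feynman--Kac formula, and in \cite{MCG24} for discrete
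states driven by Poisson arrivals. Denkert, Pham and Warin
\cite[Theorem~2.2]{DPW24} established a formula for randomised control problems,
where the object being controlled is the intensity of a marked point process. The
compensator of this process may have atoms in time, so that their result covers
Poisson, deterministic and random discrete grids at once.

Their proof differentiates the Girsanov density and splits the resulting score into
three terms. It then analyses separately the diffuse part of the compensator, its
atoms of mass less than one and its atoms of mass one, and recombines the pieces
with the compensation formula. Our aim is to remove this analysis. We keep the
likelihood ratio $Z$ of two policies whole: it is a martingale by definition, and
its paths have finite variation. An integration by parts then gives
\[
J(\theta+h)-J(\theta)=\E^\theta\Big[\sum_n D_n\,\Delta Z_{\tau_n}\Big],
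\]
where $D_n$ is the advantage of the action taken at the $n$-th jump time $\tau_n$.
It only remains to divide by $|h|$.

Several ingredients come from earlier work. The processes $M$ and $N$ used below,
and the observation that they agree away from the jump times, are taken from
\cite{DPW24}; $N$ plays the role of the baseline of \cite{Wil92}. Exact performance
difference formulas are classical in discrete time \cite{KL02}. For diffusions,
they are established through the generator and used to derive policy gradients in
\cite{ZTY23} and \cite{HQZZ26}. Martingale methods for controlled jump processes go
back to \cite{BV77,DE77}, and likelihood sensitivities of marked point processes
are studied in \cite{Dec98}. Apart from \cite{DPW24}, the closest argument we know
is that of Blacque-Florentin and Cont
\cite[Proposition~3.10 and Theorem~5.1]{BC26}, who compute sensitivities from the
covariation of square-integrable martingales. They assume that the compensator has
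no atoms in time, which excludes the cases responsible for most of the work in
\cite{DPW24}; see Remark~\ref{rem:N}.

One point about hypotheses should be stated at the outset. The proof in
\cite{DPW24} differentiates under integrals and expectations. The growth condition
imposed there does not justify this, and with that condition alone the formula can
fail. Every proof must therefore supply a further hypothesis.
Theorem~\ref{thm:main} replaces the growth condition by a domination condition of
the usual kind. So that no generality is lost, Theorem~\ref{thm:original} also
derives the formula from just those operations that \cite{DPW24} takes for granted.
The two theorems are independent, and each follows in a few lines from
Lemma~\ref{lem:ibp}.

Section~\ref{sec:pg} recalls the randomised problem and contains the proofs.
Section~\ref{sec:app}, on which they do not depend, checks the domination condition
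for the usual sampling grids and gives the counterexample.

\section{Policy gradient for Markovian randomised problems}\label{sec:pg}

We first describe the framework of \cite[Section~2.1]{DPW24}, and then prove the
representation.

\subsection{Problem setup}\label{sec:setup}

On a probability space $(\Omega,\F,\P)$, let $\nu=\sum_n\delta_{(\tau_n,\mra_n)}$
be a marked point process with distinct jump times, marks in a Polish space $A$,
and $\E[\nu((0,T]\times A)]<\infty$. The action process $I$ equals $\mra_n$ on
$[\tau_n,\tau_{n+1})$. The state process $X$ is c\`adl\`ag, takes values in $\R^d$,
and is continuous outside the times $\tau_n$. We work with the usual augmentation
$(\F_s)$ of the filtration generated by $(X,\nu)$. The initial condition
$(X_t,I_t)=(x,a)$ is arbitrary but fixed, and is omitted from the notation for the
processes. Sums and products over $n$ run over the finitely many $\tau_n\in(t,T]$.

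Let $\hat\nu$ be the compensator of $\nu$, and set
$q_s\coloneqq\hat\nu(\{s\}\times A)\le1$ and
$\hat\nu^c\coloneqq\1_{\{q=0\}}\hat\nu$. For a Borel function $\lambda$, write
\[
\lambda_s(e)\coloneqq\lambda(e|s,X_{s-},I_{s-}),\qquad
q^\lambda_s\coloneqq\int_A\lambda_s(e)\,\hat\nu(\{s\},de).
\]
The function $\lambda$ is an \emph{admissible control} if it is bounded, its
infimum is positive, $q^\lambda=1$ on $\{q=1\}$, and $q^\lambda\le\rho_\lambda$ on
$\{q<1\}$ for some constant $\rho_\lambda<1$. The probability $\P^\lambda\sim\P$,
under which $\nu$ has compensator $\lambda\hat\nu$, is given by the Girsanov
density process \cite{Jac75}
\begin{equation}\label{eq:girsanov}
Z^\lambda_s=\prod_{\tau_n\le s}\lambda_{\tau_n}(\mra_n)\;
\exp\Big(-\int_{(t,s]}\int_A(\lambda_r(e)-1)\,\hat\nu^c(dr,de)\Big)
\prod_{r\in S,\ r\le s}\frac{1-q^\lambda_r}{1-q_r},
\end{equation}
where $S\coloneqq\{r\in(t,T]:0<q_r<1,\ \nu(\{r\}\times A)=0\}$. The main proof uses
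only two features of this expression:
\begin{equation}\label{eq:features}
\log Z^\lambda\text{ has finite variation},\qquad
Z^\lambda_{\tau_n}=Z^\lambda_{\tau_n-}\,\lambda_{\tau_n}(\mra_n).
\end{equation}
The first holds because $\nu$ and $\hat\nu$ are a.s.\ finite and $\lambda$ is
bounded. The second holds because $\tau_n\notin S$.

Given reward functions $f,g$ and a cost function $c$, the accumulated and total
rewards are
\[
R_s\coloneqq\int_t^s f(r,X_r,I_r)\,dr
-\sum_{\tau_n\le s}c(\tau_n,X_{\tau_n-},I_{\tau_n-},\mra_n),\qquad
G\coloneqq g(X_T,I_T)+R_T,
\]
and the reward functional is $J(t,x,a,\lambda)\coloneqq\E^\lambda[G]$. As in
\cite{DPW24}, the functions $f,g,c$ and $J(\cdot,\lambda)$ are measurable and
bounded in absolute value by a multiple of $1+|x|^p$, and $(X,I)$ is Markov under
$\P^\lambda$. The Markov property is understood to hold at stopping times; it is
applied at the jump times in \cite{DPW24} as well.

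\subsection{Policy gradient representation}

Let $(\lambda^\theta)_{\theta\in\Theta}$ be admissible controls, indexed by an open
set $\Theta\subseteq\R^m$ and pointwise differentiable in $\theta$. We write
$\theta$ in place of $\lambda^\theta$ in $J$, $Z$, $q$, $\rho$, $\P$ and $\E$. Fix
$\theta\in\Theta$, and define the score and the advantage of the $n$-th action by
\begin{align*}
\ell_n&\coloneqq\nabla_\theta\log\lambda^\theta_{\tau_n}(\mra_n),\\
D_n&\coloneqq J(\tau_n,X_{\tau_n},\mra_n,\theta)
-J(\tau_n,X_{\tau_n-},I_{\tau_n-},\theta)
-c(\tau_n,X_{\tau_n-},I_{\tau_n-},\mra_n).
\end{align*}

\begin{assumption}\label{ass:A}
There is a finite random variable $K\ge0$ with
$\E^\theta[K(|G|+\sum_n|D_n|)]<\infty$ such that, for every sufficiently small
$h\in\R^m$,
\[
\sup_{t\le s\le T}\big|Z^{\theta+h}_s/Z^\theta_s-1\big|\le K|h|\quad\text{a.s.}
\]
\end{assumption}

\begin{theorem}\label{thm:main}
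Under Assumption~\ref{ass:A}, $J(t,x,a,\cdot)$ is differentiable at $\theta$ with
gradient $\E^\theta[\sum_nD_n\ell_n]$. That is,
\begin{equation}\label{eq:pg}
\begin{split}
\nabla_\theta J(t,x,a,\theta)
=\E^\theta\bigg[&\int_{(t,T]}\int_A
\nabla_\theta(\log\lambda^\theta)(e|s,X_{s-},I_{s-})\\
&\cdot\Big(J(s,X_s,e,\theta)-J(s,X_{s-},I_{s-},\theta)
-c(s,X_{s-},I_{s-},e)\Big)\,\nu(ds,de)\bigg].
\end{split}
\end{equation}
\end{theorem}

The proof rests on the following identity.

\begin{lemma}\label{lem:ibp}
Let $Y$ be a $\P^\theta$-local martingale of finite variation with $Y_t=0$, and
suppose that $\xi\coloneqq|G|\sup_s|Y_s|+\sum_n|D_n\Delta Y_{\tau_n}|$ is
$\P^\theta$-integrable. Then
\[
\E^\theta[Y_TG]=\E^\theta\Big[\sum_nD_n\,\Delta Y_{\tau_n}\Big].
\]
\end{lemma}

\begin{proof}
Set
\[
M_s\coloneqq J(s,X_s,I_s,\theta)+R_s,\qquad
N_s\coloneqq J(s,X_{s-},I_{s-},\theta)+R_{s-}.
\]
By the Markov property, $M_\sigma=\E^\theta[G|\F_\sigma]$ for all stopping times
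$\sigma$ in $[t,T]$, so the optional process $M$ is the c\`adl\`ag martingale with
terminal value $G$. The process $N$ is predictable, and it is locally bounded by
the growth bound on $J$. The difference $M-N$ equals $D_n$ at $\tau_n$ and vanishes
at all other times, since $X$, $I$ and $R$ jump only at the $\tau_n$.

As $Y$ has finite variation, integration by parts reads $d(YM)=Y_-\,dM+M\,dY$, the
last term being a pathwise Stieltjes integral \cite[Proposition~I.4.49]{JS03}.
Writing $M=N+(M-N)$ in that term, we get
\[
Y_sM_s-\sum_{\tau_n\le s}D_n\,\Delta Y_{\tau_n}
=\int_{(t,s]}Y_{r-}\,dM_r+\int_{(t,s]}N_r\,dY_r .
\]
The right-hand side is a local martingale starting from $0$, because both
integrands are predictable and locally bounded. At any stopping time $\sigma$, the
left-hand side is bounded in absolute value by $\E^\theta[\xi|\F_\sigma]$. This
local martingale is therefore of class (D), and has mean zero at time $T$.
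\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The ratio $Z\coloneqq Z^{\theta+h}/Z^\theta$ is the density process of
$\P^{\theta+h}$ with respect to $\P^\theta$, hence a $\P^\theta$-martingale. By
\eqref{eq:features}, it has finite variation and
\[
\Delta Z_{\tau_n}=Z_{\tau_n-}
\bigg(\frac{\lambda^{\theta+h}_{\tau_n}(\mra_n)}
{\lambda^{\theta}_{\tau_n}(\mra_n)}-1\bigg).
\]
For small $h$, Assumption~\ref{ass:A} gives $|Z-1|\le K|h|$ and
$|\Delta Z|\le2K|h|$. Thus Lemma~\ref{lem:ibp} applies to $Y=Z-1$, and
\begin{equation}\label{eq:difference}
J(t,x,a,\theta+h)-J(t,x,a,\theta)=\E^\theta[(Z_T-1)G]
=\E^\theta\Big[\sum_nD_n\,\Delta Z_{\tau_n}\Big].
\end{equation}
Let $h\to0$ along a sequence such that $h/|h|$ converges to some $u$. Then
$Z_{\tau_n-}\to1$, so $\Delta Z_{\tau_n}/|h|$ tends to $u\cdot\ell_n$ while staying
bounded by $2K$. By dominated convergence, \eqref{eq:difference} divided by $|h|$
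tends to $\E^\theta[\sum_nD_n\,u\cdot\ell_n]$, and this expectation converges
absolutely. Since the unit sphere is compact, this proves differentiability and
\eqref{eq:pg}.
\end{proof}

\begin{remark}\label{rem:N}
When $\hat\nu$ has atoms, $N$ is in general not the left limit of $M$. Both $M$ and
$Z$ may jump at the times of $S$, where an action was possible but did not occur.
Their covariation then contains terms that are absent from \eqref{eq:pg}, and
$\Delta M_{\tau_n}$ need not equal $D_n$. The proof absorbs all these discrepancies
into the local martingale $\int N\,dZ$, so they never have to be computed.
\end{remark}

\subsection{The representation under the original conventions}

We now drop Assumption~\ref{ass:A} and start instead from the operations that
\cite{DPW24} takes for granted. Put
\[
\dot\lambda_s(e)\coloneqq\nabla_\theta\lambda^\theta_s(e),\qquad
\dot q_s\coloneqq\int_A\dot\lambda_s(e)\,\hat\nu(\{s\},de),\qquad
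k_s\coloneqq\frac{\dot q_s}{1-q^\theta_s}\ \text{ if }q_s<1,
\]
and $k_s\coloneqq0$ if $q_s=1$. The termwise derivative of $\log Z^\theta_s$ is
\[
L_s\coloneqq\sum_{\tau_n\le s}\ell_n
-\int_{(t,s]}\int_A\dot\lambda_r(e)\,\hat\nu^c(dr,de)
-\sum_{r\in S,\ r\le s}k_r .
\]

\begin{assumption}\label{ass:B}\leavevmode
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item The integrals converge absolutely:
$\int_{(t,T]}\int_A|\dot\lambda|\,d\hat\nu<\infty$ a.s., and $|G|\sup_s|L_s|$ and
$\sum_n|D_n\ell_n|$ are $\P^\theta$-integrable.
\item Differentiation under the integral sign is valid:
$\nabla_\theta J(t,x,a,\theta)=\E^\theta[L_TG]$, and $\dot q=0$ on $\{q=1\}$.
\end{enumerate}
\end{assumption}

Each of these conditions is used in \cite{DPW24}. In (B1), the first is the
integrability of $\nabla_\theta\lambda^\theta$ along the trajectory. The second
follows from the absolute convergence of the three terms into which
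$\E^\theta[L_TG]$ is split there, and the third says that the right-hand side of
\eqref{eq:pg} exists. The identities in (B2) are obtained there by differentiating
$\E[Z^\theta_TG]$ and the relation $q^\theta=1$ under the integral sign.

\begin{theorem}\label{thm:original}
The representation \eqref{eq:pg} also holds under Assumption~\ref{ass:B}.
\end{theorem}

\begin{proof}
Let $w_s(e)\coloneqq\dot\lambda_s(e)/\lambda^\theta_s(e)+k_s$. Since
$\dot q_s+k_sq^\theta_s=k_s$ for every $s$, integration over $(t,s]\times A$ gives
\[
\int w\,d\nu=\sum_{\tau_n\le s}(\ell_n+k_{\tau_n}),\qquad
\int w\,\lambda^\theta d\hat\nu=\int\dot\lambda\,d\hat\nu^c+\sum_{t<r\le s}k_r .
\]
Hence $L=\int w\,(d\nu-\lambda^\theta d\hat\nu)$. The field $w$ is predictable, and
$\int|w|\lambda^\theta d\hat\nu\le(1-\rho_\theta)^{-1}\int|\dot\lambda|\,d\hat\nu$
is a.s.\ finite, so this compensated integral is a $\P^\theta$-local martingale of
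finite variation. As $\Delta L_{\tau_n}=\ell_n$, Lemma~\ref{lem:ibp} applied to
each coordinate of $L$ yields $\E^\theta[L_TG]=\E^\theta[\sum_nD_n\ell_n]$.
\end{proof}

The field $w$ is the linearisation of the integrand in the classical expression of
the density process as a stochastic exponential; see \cite[Section~III.5]{JS03}.

\section{Application to sampling grids, and a counterexample}\label{sec:app}

\subsection{Grids with bounded compensator}

The Poisson, deterministic and random discrete grids of \cite[Section~3]{DPW24} all
have a compensator of bounded total mass. In this case Assumption~\ref{ass:A}
reduces to a Lipschitz bound on the policy and a moment bound on
$X^*\coloneqq1+\sup_{t\le s\le T}|X_s|$.

\begin{proposition}
Suppose that there are constants $C,\gamma\ge0$ and $p'>p+\gamma$ such that
$\hat\nu((t,T]\times A)\le C$ a.s., $X^*\in L^{p'}(\P^\theta)$, and
\[
|\lambda^{\theta+h}(e|s,y,b)-\lambda^\theta(e|s,y,b)|
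\le C\min\{1,|h|(1+|y|)^\gamma\}
\]
for all small $h$ and all $(e,s,y,b)$. Then Assumption~\ref{ass:A} holds.
\end{proposition}

\begin{proof}
Let $\eta_s\coloneqq\nu((t,s]\times A)$. By \eqref{eq:girsanov}, we have
$Z^{\theta+h}_s/Z^\theta_s=e^{u_0}\prod_{i\ge1}(1+u_i)$. Here
$u_0=\int(\lambda^\theta-\lambda^{\theta+h})\,d\hat\nu^c$, and the other $u_i$ are
the values of $\lambda^{\theta+h}/\lambda^\theta-1$ at the points of $\nu$ and of
$(q^\theta-q^{\theta+h})/(1-q^\theta)$ on $S$, all up to time $s$. Since
$\inf\lambda^\theta>0$ and $q^\theta\le\rho_\theta<1$ on $S$, there is a constant
$C'$ such that
\[
\sum_{i\ge0}|u_i|\le V\coloneqq C'(1+\eta_T)\min\{1,|h|(X^*)^\gamma\}.
\]
Therefore $|Z^{\theta+h}_s/Z^\theta_s-1|\le e^V-1\le Ve^V\le K|h|$, with
$K\coloneqq e^{2C'(1+\eta_T)}(X^*)^\gamma$.

By the growth bounds, $|G|+\sum_n|D_n|$ is at most a constant times
$(1+\eta_T)(X^*)^p$. The $\P^\theta$-compensator $\Lambda$ of $\eta$ is bounded,
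and $\exp(v\eta-(e^v-1)\Lambda)$ is a supermartingale for every $v>0$, so $\eta_T$
has exponential moments of all orders. H\"older's inequality now gives
$\E^\theta[K(|G|+\sum_n|D_n|)]<\infty$.
\end{proof}

\subsection{The growth condition alone is not sufficient}

Besides pointwise differentiability, the regularity condition on the family stated
in \cite{DPW24} is
\begin{equation}\label{eq:growth}
\int_{(t,T]}\int_A|\nabla_\theta\lambda^\theta(e|s,x,a)|\,\hat\nu(ds,de)
\le C_\theta(1+|x|).
\end{equation}
We show that it does not imply \eqref{eq:pg}, even when $C_\theta$ is independent
of $\theta$.

Let $T=1$, let $A$ be a single point, $X$ constant, and $\nu$ a Poisson process of
rate one. Take $f=g=0$ and $c=-1$, so that $G$ is the number of jumps. Choose a
nonzero smooth function $\varphi:\R\to[0,\frac12]$ with compact support in $(0,1)$.
For $\theta\in(-1,1)$, define
\[
\lambda^0\equiv1,\qquad
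\lambda^\theta(s)\coloneqq1+\operatorname{sgn}(\theta)\,\varphi(s/|\theta|)
\quad\text{if }\theta\ne0 .
\]
These controls are admissible. For each $s$, the map
$\theta\mapsto\lambda^\theta(s)$ is smooth and equals $1$ near $\theta=0$.
Condition \eqref{eq:growth} holds because
$\int_0^1|\partial_\theta\lambda^\theta(s)|\,ds\le\int_0^1u|\varphi'(u)|\,du$ for
every $\theta$. However,
\[
J(0,x,a,\theta)=\int_0^1\lambda^\theta(s)\,ds=1+\theta\int_0^1\varphi(u)\,du .
\]
At $t=0$ and $\theta=0$, the left-hand side of \eqref{eq:pg} is thus
$\int_0^1\varphi>0$, while the right-hand side is $0$.

In \cite{DPW24}, the family is also asked to have the same supremum of $J$ as the
set of all admissible controls. To meet this requirement, multiply $\lambda^\theta$
by a second parameter $\beta>0$. Both suprema are then infinite for $t<1$,
condition \eqref{eq:growth} still holds, and \eqref{eq:pg} fails at
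$(\theta,\beta)=(0,1)$.

\begin{thebibliography}{99}

\bibitem{BC26}
P.~Blacque-Florentin and R.~Cont.
Functional calculus and martingale representation formula for integer-valued random
measures. arXiv:1508.00048, revision of 2026.

\bibitem{BV77}
R.~Boel and P.~Varaiya.
Optimal control of jump processes.
\emph{SIAM J. Control Optim.} 15 (1977), 92--119.

\bibitem{DE77}
M.~H.~A.~Davis and R.~J.~Elliott.
Optimal control of a jump process.
\emph{Z. Wahrsch. Verw. Gebiete} 40 (1977), 183--202.

\bibitem{Dec98}
L.~Decreusefond.
Perturbation analysis and Malliavin calculus.
\emph{Ann. Appl. Probab.} 8 (1998), 496--523.

\bibitem{DPW24}
R.~Denkert, H.~Pham and X.~Warin.
Control randomisation approach for policy gradient and application to reinforcement
learning in optimal switching. arXiv:2404.17939, 2024.

\bibitem{HQZZ26}
M.~Hernandez, X.~Qing, M.~Zhou and Y.~Zhu.
Continuous-time policy gradient from discrete data: convergence analysis and
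model-free algorithms. arXiv:2610.28580, 2026.

\bibitem{Jac75}
J.~Jacod.
Multivariate point processes: predictable projection, Radon--Nikodym derivatives,
representation of martingales.
\emph{Z. Wahrsch. Verw. Gebiete} 31 (1975), 235--253.

\bibitem{JS03}
J.~Jacod and A.~N.~Shiryaev.
\emph{Limit Theorems for Stochastic Processes}. Second edition, Springer, 2003.

\bibitem{JZ22}
Y.~Jia and X.~Y.~Zhou.
Policy gradient and actor-critic learning in continuous time and space: theory and
algorithms. \emph{J. Mach. Learn. Res.} 23 (2022); arXiv:2111.11232.

\bibitem{KL02}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
\emph{Proceedings of the 19th International Conference on Machine Learning} (2002),
267--274.

\bibitem{MCG24}
H.~Meng, N.~Chen and X.~Gao.
Reinforcement learning for intensity control: an application to choice-based
network revenue management. arXiv:2406.05358, 2024.

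\bibitem{SMSM00}
R.~S.~Sutton, D.~McAllester, S.~Singh and Y.~Mansour.
Policy gradient methods for reinforcement learning with function approximation.
\emph{Advances in Neural Information Processing Systems} 12 (2000), 1057--1063.

\bibitem{Wil92}
R.~J.~Williams.
Simple statistical gradient-following algorithms for connectionist reinforcement
learning. \emph{Machine Learning} 8 (1992), 229--256.

\bibitem{ZTY23}
H.~Zhao, W.~Tang and D.~D.~Yao.
Policy optimization for continuous reinforcement learning. arXiv:2305.18901, 2023.

\end{thebibliography}

\end{document}
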